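\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Products of Hermitian Wigner matrices]{Products of Hermitian Wigner matrices: finite-$N$ formulas and a new Lyapunov spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Products of random matrices, Wigner matrices, averages of characteristic polynomials, Lyapunov exponents, universality.}

\begin{abstract}
We study products of independent real symmetric or complex Hermitian Wigner matrices of size $N\times N$. Assuming four moments, we compute the average characteristic polynomial of the hermitised product. For GUE factors we determine all Lyapunov exponents exactly at finite $N$. Our main result concerns factors with all moments finite, symmetrically distributed off-diagonal entries (with i.i.d.\ real and imaginary parts in the complex case) and a bounded density on the diagonal. As $N\to\infty$, their $j$th smallest Lyapunov exponent is given, up to an error that vanishes uniformly in $1\le j\le N$, by a combination of three Digamma functions that depends only on $j$ and the symmetry class. For every $j$ this limit differs from the exponent found by Newman and Forrester for Ginibre matrices.
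\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Main Results}

The singular values of a long product of i.i.d.\ random matrices grow or decay at deterministic exponential rates, the Lyapunov exponents \cite{FK}. These can rarely be computed. Most known formulas concern invariant ensembles, such as Ginibre matrices \cite{Newman,For13}, truncated unitary matrices \cite{AVP} and certain isotropic ensembles \cite{FZ}.

It is therefore natural to ask how far such formulas are universal. For matrices with i.i.d.\ entries the global distribution of the exponents was found by Isopsi and Newman \cite{IN}, and Hanin and Jiang \cite{HJ} obtained it when the size and the number of factors grow simultaneously. An approach to individual exponents was proposed by Akemann, G\"otze and Neuschel \cite{AGN}. For a product $\Pi$ of $M$ matrices of size $N\times N$, let $\lambda_1^{(M)}\le\dots\le\lambda_N^{(M)}$ be the eigenvalues of $\Pi^*\Pi$ and
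\[
\mu_j=\lim_{M\to\infty}\frac1{2M}\log\lambda_j^{(M)},\qquad j=1,\dots,N .
\]
Let $z_j^{(M)}$ be the zeros of $\E\det[x-\Pi^*\Pi]$, ordered by increasing modulus. If all entries are independent, centred and of unit variance, then by \cite{AGN} this polynomial does not depend on their distribution, and $(z_j^{(M)})^{1/M}\to j$. For real $(\beta=1)$ and complex $(\beta=2)$ Ginibre matrices one has \cite{Newman,For13}
\begin{equation}\label{newman}
2\mu_j=\Psi\Big(\frac{\beta j}2\Big)+\log\frac2\beta=\log\Big(j-\frac1\beta+\mathcal O(j^{-1})\Big),
\end{equation}
with the Digamma function $\Psi$. The agreement for large $j$ was taken in \cite{AGN} as evidence for universality.

The factors in \cite{AGN} are called Wigner matrices, but they carry no symmetry. In this article we ask what happens for Wigner matrices in the original sense. \emph{Does a long product remember that its factors are Hermitian?} The product itself is not Hermitian, and the singular values of a factor obey the quarter circle law with or without the symmetry. For invariant ensembles the global distribution of the exponents is therefore the same \cite{Newman}. We will see that the individual exponents are different. We are not aware of an earlier determination of them, even for the Gaussian orthogonal and unitary ensembles (GOE and GUE).

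From now on a Wigner matrix is a Hermitian $N\times N$ matrix $H$ whose entries $h_{ab}$, $a\le b$, are independent and centred, with laws not depending on $N$. The diagonal entries are identically distributed with variance $\sigma^2$. The entries above the diagonal are identically distributed with $\E|h_{12}|^2=1$ and a finite fourth moment. They are real $(\beta=1)$, or complex with $\E h_{12}^2=0$ $(\beta=2)$. We put
\[
\omega=\sigma^2-\frac2\beta,\qquad \kappa=\E|h_{12}|^4-1-\frac2\beta,\qquad \nu=\frac12+\frac2\beta ,
\]
so that $\omega=\kappa=0$ for the GOE and GUE. Throughout, $\Pi=H_1\cdots H_M$ is a product of independent copies of $H$, and $[t^k]$ extracts the coefficient of $t^k$.

\begin{theorem}\label{thm:poly}
For all $N$ and $M$ we have
\begin{equation}\label{poly}
\E\det[x-\Pi^*\Pi]=\sum_{k=0}^N(-1)^k\binom Nk c_k^M x^{N-k},\qquad
c_k=k!\,[t^k]\frac{e^{\omega t+\kappa t^2/2}}{(1-t)^{N-k+\nu}\sqrt{1+t}} .
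\end{equation}
For every fixed $j$ the zeros satisfy
\begin{equation}\label{zeros}
\lim_{N\to\infty}\lim_{M\to\infty}\big|z_j^{(M)}\big|^{1/M}=j-\frac12+\frac2\beta .
\end{equation}
\end{theorem}

For $M=1$, Eq.~\eqref{poly} is essentially a special case of the generating functions of G\"otze and K\"osters \cite{GK,Koe}. In contrast to \cite{AGN}, the polynomial depends on the fourth moment and on the symmetry class. Only the latter survives in \eqref{zeros}.

We turn to the exponents themselves. The derivation of \eqref{newman} uses that the distance of a column from the span of the previous ones is $\chi$-distributed. This fails for a Hermitian matrix, whose columns are dependent. For the GUE we obtain the exponents from a ratio of characteristic polynomials instead. Define
\[
A_k^j=[t^k]\frac1{(1-t)^j\sqrt{1-t^2}},\qquad
I_n^j=\int_0^{\pi/2}\frac{\sin^{n-1}\phi}{(1+\sin\phi)^j}\,d\phi .
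\]

\begin{theorem}\label{thm:gue}
For products of GUE matrices of any size $N$,
\begin{equation}\label{top}
2\mu_N=\int_0^\infty\Big(e^{-t}-\frac1{(1+t)^{N-1}\sqrt{1+2t}}\Big)\frac{dt}t ,
\end{equation}
and for $1\le j\le N-1$ and $k=N-j$,
\begin{equation}\label{gaps}
\begin{split}
2(\mu_{j+1}-\mu_j)=-\frac N{jk}+\frac{(2j-1)!\,(k-1)!}{2^{j-1}j!\,(N-1)!}
\Big\{&\big(NA_k^j+jA_{k-1}^{j+1}\big)I_N^j\\
&+kA_{k-1}^jI_{N+1}^j+\frac{jk}{2j-1}A_k^jI_N^{j-1}\Big\}.
\end{split}
\end{equation}
\end{theorem}

For example, with Euler's constant $\gamma$, the numbers $2\mu_j+\gamma+\log2$ are $2-\frac\pi2,\ \frac\pi2$ for $N=2$, and $1-\frac\pi4,\ 4-\frac{3\pi}4,\ \pi-1$ for $N=3$.

Our main result is a universality statement under the following condition.
\begin{itemize}
\item[(S)] All moments of the entries are finite. The entry $h_{12}$ is distributed as $\xi$ for $\beta=1$ and as $(\xi+i\xi')/\sqrt2$ for $\beta=2$, where $\xi,\xi'$ are i.i.d., real and symmetric. The diagonal entries have a bounded density.
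\end{itemize}
The off-diagonal entries may be discrete, for instance random signs. Some continuity is needed, since $\mu_1=-\infty$ as soon as $H$ is singular with positive probability. Let
\begin{equation}\label{ell}
2\ell_j=\Psi\Big(1+\frac{\beta(2j-1)}2\Big)+\Psi\big(1+\beta(j-1)\big)-\Psi\Big(1+\frac{\beta(j-1)}2\Big)-\log(2\beta).
\end{equation}

\begin{theorem}\label{thm:univ}
For products of Wigner matrices satisfying {\rm(S)}, with $\beta=1$ or $2$,
\begin{equation}\label{univ}
\lim_{N\to\infty}\ \max_{1\le j\le N}|\mu_j-\ell_j|=0 .
\end{equation}
Moreover, with a constant $C$ depending only on the laws of the entries,
\begin{equation}\label{rate}
|2\mu_j-\log j|\le Cj^{-1/34}\qquad\text{for all }N\text{ and }1\le j\le N .
\end{equation}
\end{theorem}

By the duplication formula,
\[
2\ell_j=\begin{cases}\Psi(\frac j2)+\log 2+\Psi(j+\frac12)-\Psi(j),&\beta=1,\\[2pt]
\frac12\Psi(j-\frac12)+\frac12\Psi(j+\frac12),&\beta=2.\end{cases}
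\]
Compared with \eqref{newman}, the symmetry thus raises every limiting exponent in the real case and lowers every one in the complex case. In both cases $e^{2\ell_j}=j-\frac12+\mathcal O(1/j)$. Taking $M\to\infty$, then $N\to\infty$, and neglecting terms $\mathcal O(1/j)$, we arrive at the following picture.
\[
\begin{array}{l|cc}
 & e^{2\mu_j} & |z_j^{(M)}|^{1/M}\\ \hline
\text{Ginibre factors} & j-1/\beta & j\\
\text{Wigner factors satisfying (S)} & j-1/2 & j-1/2+2/\beta
\end{array}
\]
In this limit the $j$th exponent and the $j$th rescaled zero agree up to $\mathcal O(1/j)$, as \cite{AGN} suggests. On the scale of the level spacing, however, the zeros are ahead by exactly one level for $\beta=2$ and two levels for $\beta=1$. We do not claim this finer accuracy for $j$ growing with $N$, and we have not optimised the power in \eqref{rate}.

Formula \eqref{ell} comes from chaotic scattering. The smallest exponents are governed by the compression of $H^{-2}$ to a random subspace, and this is essentially a Wigner--Smith time-delay matrix, whose distribution was found by Brouwer, Frahm and Beenakker \cite{BFB}. The law of the subspace is unknown. We show that a single factor delocalises it, after which invariance under signed permutations can replace unitary invariance.

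%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Finite-$N$ identities:\\ Proof of Theorems \ref{thm:poly} and \ref{thm:gue}}

We write $Y_{K,L}$ for the sub-matrix of $Y$ with rows $K$ and columns $L$, and $\wedge^kY$ for the matrix of all minors of size $k$. Its trace $e_k(Y)$ is the $k$th elementary symmetric polynomial of the eigenvalues. As in \cite{AGN}, we start from averages of minors.

\begin{lemma}\label{lem:minors}
The matrix $\E[\wedge^k(H^2)]$ equals $c_k$ times the identity.
\end{lemma}

\begin{proof}
By Cauchy--Binet, $\det(H^2)_{K,L}=\sum_J\det H_{K,J}\det H_{J,L}$. Expand both determinants and view a term as a multigraph. The vertex $a$ has degree $1_K(a)+2\cdot1_J(a)+1_L(a)$, and the term has mean zero if some edge occurs exactly once.

Suppose that no edge does, and that $a\in K\setminus L$. The degree of $a$ is odd, so there is a triple edge $\{a,b\}$ with $b\ne a$. As $a\notin L$, the second determinant can supply only $h_{ab}$, and the first must supply $h_{ab}h_{ba}$. Then $b\in K\cap J\cap L$ has degree four, and its remaining edge occurs once, a contradiction. Hence the average vanishes for $K\neq L$. For $K=L$ all degrees are even, which again excludes triple edges. The average then involves only $\sigma^2$, $\beta$ and $\kappa$, and does not depend on $K$. It therefore equals $\E e_k(H^2)/\binom Nk$.

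Now expand $\det(s+H^2)=\det(H+i\sqrt s)\det(H-i\sqrt s)$ over pairs of permutations. The mean factorises over the connected components of their union. A cycle of length at least three of one permutation must occur in the other one as well, in either orientation. On the remaining vertices both permutations are involutions. The possible components, and their exponential generating functions including signs, are thus:
\begin{itemize}
\item a common fixed point, $(s+\sigma^2)t$;
\item a common transposition, $\E|h_{12}|^4\,t^2/2$;
\item a common cycle of length at least three, $\frac2\beta\sum_{n\ge3}t^n/n$;
\item an alternating cycle of transpositions, $\sum_{n\ge4\text{ even}}t^n/n$;
\item an alternating path of transpositions, $s\sum_{n\ge2}t^n$.
\end{itemize}
In the last case there are $n!$ configurations on $n$ vertices. The transpositions give $(-1)^{n-1}$ and the two end points give $(-1)^{n-1}s$. The exponential formula yields, cf.\ \cite{GK,Koe},
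\[
\sum_{N\ge0}\frac{t^N}{N!}\,\E\det(s+H^2)=\frac{\exp\big(\frac{st}{1-t}+\omega t+\frac\kappa2t^2\big)}{(1-t)^\nu\sqrt{1+t}} .
\]
The coefficient of $s^{N-k}t^N$ gives $\E e_k(H^2)=\binom Nkc_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Since $\wedge^k$ is multiplicative, we can average successively over $H_1,H_2,\dots$ in $\Tr\wedge^k(H_M\cdots H_1^2\cdots H_M)$. This gives $\binom Nkc_k^M$ and proves \eqref{poly}.

Let $f_n$ be the Taylor coefficients of $f(t)=e^{\omega t+\kappa t^2/2}(1+t)^{-1/2}$. By Mertens' theorem $\sum f_n$ converges to $f(1)>0$. For $k=N-l$ we have
\[
c_{k}=\frac{\Gamma(N+\nu)}{\Gamma(l+\nu)}\sum_{n=0}^kf_nw_n,\qquad w_n=\prod_{r=0}^{n-1}\frac{k-r}{N+\nu-1-r}.
\]
The weights decrease from $w_0=1$. By Abel summation the sum is bounded uniformly in $N$ and $l$, and it tends to $f(1)$ as $N\to\infty$ with $l$ fixed. Hence $c_{N-l}/c_N\le C/\Gamma(l+\nu)$ for large $N$, and $r_l=c_{N-l+1}/c_{N-l}\to l-1+\nu$.

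Fix $j$. For $r\le j+\nu$ and large $N$, the maximum of $l\mapsto c_{N-l}r^l$ is attained in a range of $l$ independent of $N$, on which $r_l$ is strictly increasing. The unique maximiser is therefore $j-1$ for $r$ slightly below $r_j$, and $j$ for $r$ slightly above $r_j$. For large $M$ the corresponding term dominates \eqref{poly} on $|x|=r^M$. Rouch\'e's theorem gives $|z_j^{(M)}|^{1/M}\to r_j$, and \eqref{zeros} follows.
\end{proof}

The next lemma is a variant of Forrester's determinantal formula \cite{For13}.

\begin{lemma}\label{lem:gap}
For the GUE and $1\le j\le N-1$,
\[
2(\mu_{j+1}-\mu_j)=\int_0^\infty[s^j]\,\E\frac{\det(s+H^2)}{\det(t+H^2)}\;t^{j-1}dt-\frac1j-\frac1{N-j}.
\]
\end{lemma}

\begin{proof}
By invariance, $2(\mu_{N-k+1}+\dots+\mu_N)=\E\log\det(V^*H^2V)$, where $V$ consists of $k$ columns of an independent Haar unitary matrix \cite{Newman,For13}. Let $y_a$ be the eigenvalues of $H^2$, and put $n_r=r+\alpha1_{r\ge N-k}$ for $0\le r<N$. The Gelfand--Naimark formula for spherical functions reads
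\[
\E_V\det(V^*H^2V)^\alpha=\frac{\det[y_a^{n_r}]}{\det[y_a^r]}\prod_{r<r'}\frac{r'-r}{n_{r'}-n_r}.
\]
We differentiate at $\alpha=0$ and use Cramer's rule. If $\mathcal I$ denotes Lagrange interpolation at the points $y_a$, this gives
\[
2\mu_{r+1}=\E\,[x^r]\,\mathcal I(x^r\log x)-\sum_{r'\ne r}\frac1{r-r'} .
\]
With $\chi(x)=\det(H^2-x)$ we have
\[
[x^r]\,\mathcal I\Big(\frac{x^r}{x+t}\Big)=[x^r]\frac{x^r-(-t)^r\chi(x)/\chi(-t)}{x+t}=\sum_{l>r}\frac{e_{N-l}(H^2)\,t^{l-1}}{\det(t+H^2)} .
\]
Insert $\log x=\int_0^\infty(\frac1{1+t}-\frac1{x+t})dt$ and subtract the case $r=j-1$ from the case $r=j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gue}]
We have $2\mu_N=\E\log(H^2)_{11}$, and $(H^2)_{11}$ has Laplace transform $(1+2t)^{-1/2}(1+t)^{1-N}$. This gives \eqref{top}. With a standard normal variable $g$ and $b>0$, let
\[
p_n(a)=\E(a+g)^n,\qquad q_n(b)=\frac1{\Gamma(n)}\int_0^\infty x^{n-1}e^{-bx-x^2/2}dx .
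\]
Up to normalisation these are the Hermite polynomials and their Cauchy transforms on the imaginary axis. The known formulas for ratios of characteristic polynomials \cite{FS,BOS} state that
\begin{align*}
\mathcal K(a,b):=\E\frac{\det(ia-H)}{\det(ib-H)}&=p_N(a)q_N(b)+Np_{N-1}(a)q_{N+1}(b),\\
\E\prod_{r=1}^2\frac{\det(ia_r-H)}{\det(ib_r-H)}&=\det\Big[\frac{\mathcal K(a_r,b_{r'})}{b_{r'}-a_r}\Big]\Big/\det\Big[\frac1{b_{r'}-a_r}\Big].
\end{align*}
Take $a_{1,2}=\pm a$ and $b_{1,2}=\pm b$. As $\mathcal K(-a,-b)=\mathcal K(a,b)$, the last expression equals
$\{(a+b)^2\mathcal K(a,b)^2-(a-b)^2\mathcal K(-a,b)^2\}/(4ab)$.
Put $P_n(s)=p_n(\sqrt s)^2$ and $Q_n(t)=q_n(\sqrt t)^2$. From $p_n'=np_{n-1}$ and $q_n'=-nq_{n+1}$ we get
\[
\E\frac{\det(s+H^2)}{\det(t+H^2)}=P_N(s)Q_N(t)+N^2P_{N-1}(s)Q_{N+1}(t)-\frac{s+t}NP_N'(s)Q_N'(t).
\]
Mehler's formula $\sum_nP_n(s)x^n/n!=(1-x^2)^{-1/2}e^{sx/(1-x)}$ gives
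$\alpha_n^l:=[s^l]P_n=\frac{n!}{l!}A_{n-l}^l$. For $0\le l<n$, polar coordinates give
\[
B_n^l:=-\int_0^\infty t^lQ_n'(t)dt=\frac{(2l)!}{\Gamma(n)^2}\iint_{\mathbb R_+^2}\frac{(xy)^{n-1}}{(x+y)^{2l}}e^{-\frac{x^2+y^2}2}dxdy=\frac{(2l)!\,\Gamma(n-l)}{2^l\,\Gamma(n)^2}I_n^l .
\]
The integral in Lemma \ref{lem:gap} is therefore
\[
\frac1j\alpha_N^jB_N^j+\frac{N^2}j\alpha_{N-1}^jB_{N+1}^j+\frac jN\alpha_N^jB_N^{j-1}+\frac{j+1}N\alpha_N^{j+1}B_N^j ,
\]
and inserting the values gives \eqref{gaps}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates for a single factor near the origin}

In the rest of the article (S) is assumed. The constants $C,c>0$ depend only on the laws of the entries and on indicated parameters, and $\|\cdot\|_p$ is the norm of $L^p(\PP)$. For $\eta>0$ let
\[
W=H/\sqrt N,\qquad G=G(\eta)=(W-i\eta)^{-1},\qquad m=\tfrac1N\Tr G ,
\]
and let $\varrho=\varrho(\eta)\in(0,1)$ solve $\varrho(\varrho+\eta)=1$. Note that $\im G=\eta(W^2+\eta^2)^{-1}$. The function $\eta|G_{aa}(\eta)|$ is non-decreasing, because $|\partial_\eta G_{aa}|\le\im G_{aa}/\eta$.

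By \emph{signs} we mean independent uniform variables $\varepsilon_a$ on $\{\pm1\}$ for $\beta=1$ and on $\{\pm1,\pm i\}$ for $\beta=2$. The law of $W$ is invariant under conjugation by $\mathrm{diag}(\varepsilon_a)$ and by permutations. A \emph{$j$-frame} is an $N\times j$ matrix with orthonormal columns, real if $\beta=1$.

We need a local semicircle law without logarithmic losses. Bounds of this type, and the induction over scales, go back to \cite{CMS}. We include a short proof of the version used here.

\begin{lemma}\label{lem:local}
For $p\ge1$, unit vectors $u,v$ and $1/N\le\eta\le1$,
\begin{equation}\label{local}
\|u^*(G-i\varrho)v\|_p\le C_p(N\eta)^{-1/2}.
\end{equation}
For $\eta\ge1$ we have $\E|m-i\varrho|\le CN^{-1/2}\eta^{-2}$. These bounds persist if any set of entries of $H$ is replaced by independent GOE or GUE entries, and one entry and its conjugate are set to zero.
\end{lemma}

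\begin{proof}
Let $G^{(a)}$ be the resolvent of $W$ without row and column $a$, and let $x_a$ be column $a$ without its diagonal entry $w_{aa}$. Schur's formula gives
\[
1/G_{aa}=-i\eta-m+Z_a,\qquad Z_a=w_{aa}+m-x_a^*G^{(a)}x_a .
\]
Thus $Z_aG_{aa}=1+(i\eta+m)G_{aa}$, whose average over $a$ is $(m-i\varrho)(m+i/\varrho)$. Since $\im m>0$,
\begin{equation}\label{stab}
|m-i\varrho|\le\frac\varrho N\sum_a|Z_aG_{aa}| .
\end{equation}
We use the bound $\|x_a^*Bx_a-\E x_a^*Bx_a\|_p\le C_p\|B\|_{\rm HS}/N$ for deterministic $B$ \cite[Lemma B.26]{BS}, together with $\|G^{(a)}\|_{\rm HS}^2=\im\Tr G^{(a)}/\eta$ and $|\Tr G-\Tr G^{(a)}|\le1/\eta$. A vanishing entry changes the conditional mean by at most $1/(N\eta)$. For $\eta\ge1$ we obtain $\|Z_a\|_p\le C_pN^{-1/2}$, and \eqref{stab} proves the second claim. For $1/N\le\eta\le1$ we obtain
\[
\|\tilde Z_a\|_p\le C_p(N\eta)^{-1/2},\qquad\text{where }\tilde Z_a=|Z_a|/(1+|m|).
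\]

Fix such an $\eta$ and put $\eta_l=2^l\eta$ for $0\le l\le L$, where $1\le\eta_L<2$. Let $\delta=1/100$. Let $l_a$ be the least $l$ such that $\tilde Z_a(\eta_{l'})\le\delta$ for all $l\le l'<L$. By Markov's inequality all moments of $K_a=2^{l_a}$ are bounded. Let $l_*$ be the least $l$ with $\frac1N\sum_aK_a\le\delta2^l$, or $L$ if there is none. Then $2^{l_*}$ has bounded moments as well. We claim that
\[
|G_{aa}(\eta_l)|\le2\qquad\text{whenever }\max(l_a,l_*)\le l\le L .
\]
This is clear for $l=L$. Suppose it holds for all indices larger than some $l\ge l_*$. By monotonicity, $|G_{aa}(\eta_l)|$ is at most $4$ if $l_a\le l$, and at most $2K_a2^{-l}$ otherwise. Hence $|m(\eta_l)|\le5$. It follows that $|Z_aG_{aa}|$ is at most $24\delta$ in the first case and at most $1+6|G_{aa}|\le13K_a2^{-l}$ in the second. By \eqref{stab}, $|m-i\varrho|\le37\delta$. For $l_a\le l$ this gives $|1/G_{aa}|\ge1-43\delta\ge1/2$, which proves the claim.

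Consequently $|G_{aa}(\eta)|\le2\max(K_a,2^{l_*})$ has bounded moments. The same holds for $G^{(a)}_{bb}$, by applying this result to the minor. Now \eqref{stab} and the identities
\[
G_{aa}-i\varrho=i\varrho\,G_{aa}(m-i\varrho-Z_a),\qquad G_{ba}=-G_{aa}(G^{(a)}x_a)_b
\]
give \eqref{local} for coordinate vectors. Here we use that the conditional $L^p$ norm of $(G^{(a)}x_a)_b$ is at most $C_p(\im G^{(a)}_{bb}/(N\eta))^{1/2}$. In general $u^*(G-i\varrho)v$ has the law of
\[
\sum_a\bar u_av_a(G_{aa}-i\varrho)+\sum_{a\ne b}\bar\varepsilon_a\varepsilon_b\,\bar u_aG_{ab}v_b .
\]
By hypercontractivity, the $L^p$ norm of the second sum with respect to the signs is at most $C_p(\sum_{a\ne b}|u_aG_{ab}v_b|^2)^{1/2}$. Minkowski's inequality completes the proof.
\end{proof}

Next we control the eigenvalues of $W$ below the level spacing.

\begin{lemma}\label{lem:small}
For $0<\epsilon\le1$ we have $\PP(\|W^{-1}\|\ge N/\epsilon)\le C\epsilon^c$. For all $\eta>0$, with $x=\eta\varrho=1-\varrho^2$,
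\begin{equation}\label{logdet}
\E\log\det(1+\eta^2W^{-2})=N\big(x-\log(1-x)\big)+\mathcal O\big(1+\sqrt{Nx}\big).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to show that for $\eta=\epsilon/N$,
\begin{equation}\label{wegner}
\E\Tr\frac{\eta^2}{W^2+\eta^2}=\epsilon\,\E\im G_{11}\le C\epsilon^c .
\end{equation}
The first claim then follows from Markov's inequality. The left-hand side of \eqref{logdet} is $2N\int_0^\eta\E\im m(y)dy$, and $2\int_0^\eta\varrho(y)dy=x-\log(1-x)$. The error is bounded by \eqref{wegner} for $y\le1/N$ and by Lemma \ref{lem:local} for $y\ge1/N$, as $x$ is of order $\min(\eta,1)$.

Integrating Schur's formula over $w_{11}$, whose density is $\mathcal O(\sqrt N)$, gives $\E\im G_{11}\le C\sqrt N$. This proves \eqref{wegner} for $\epsilon\le1/N$ and for bounded $N$. The left-hand side of \eqref{wegner} increases with $\epsilon$, so after decreasing $c$ it remains to treat $N^{-1/10}\le\epsilon\le1$. By monotonicity and \eqref{local}, $\epsilon G_{11}$ has bounded moments. It is therefore enough to prove
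\begin{equation}\label{ball}
\PP\big(|w_{11}-i\eta-x_1^*Bx_1|\le\epsilon^{1/2}\big)\le C\epsilon^c,\qquad B=G^{(1)}(\eta).
\end{equation}

The norm $\|B\|_{\rm HS}$ decreases in $\eta$. By \eqref{local} at $\epsilon^{-1/2}/N$, we have $\|B\|_{\rm HS}^2\ge cN^2\epsilon^{1/2}$ outside an event of probability $C\epsilon^{1/2}$. Outside an event of probability $C/N$, all $|B_{aa}|$ are at most $N^{1/8}$. Each row and column of $B$ then has squared norm $\im B_{aa}/\eta\le N^{5/4}$.

Fix such a $B$, and $w_{11}$. The diagonal part of $x_1^*Bx_1$ has variance $\mathcal O(N^{-3/4})$, so it is within $\epsilon^{1/2}$ of its mean except with probability $CN^{-1/2}$. The real or the imaginary part of the off-diagonal part has variance at least $c\epsilon^{1/2}$. It is a multilinear quadratic polynomial in independent copies of $\xi$, and the terms containing any given variable carry a fraction $\tau=\mathcal O(N^{-7/10})$ of its variance. By \cite[Theorem 2.1]{MOO}, its distribution function changes by $\mathcal O(\tau^{1/16})$ when the variables are replaced by Gaussians. By \cite{CW}, a quadratic polynomial in Gaussians with unit variance lies in an interval of length $r$ with probability $\mathcal O(\sqrt r)$. Taking $r=C\epsilon^{1/4}$ proves \eqref{ball}.
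\end{proof}

For a $j$-frame $U$ and $\eta\ge0$ we put
\[
T_\eta=U^*(W^2+\eta^2)^{-1}U,\qquad\text{so that}\quad U^*H^{-2}U=T_0/N .
\]

\begin{lemma}\label{lem:count}
Let $0\le\eta\le j/N$ and $y>0$. The number $\mathcal N(y)$ of eigenvalues of $T_\eta$ below $1/y$ satisfies $\E\mathcal N(y)\le Cj\sqrt{j/(Ny)}$.
\end{lemma}

\begin{proof}
For $y\le4j/N$ use $\mathcal N(y)\le j$. For $4j/N\le y\le4$ we have $yT_\eta\ge yT_{y/4}=4U^*\im G(y/4)U$ and $\varrho(y/4)\ge1/2$. Hence $\mathcal N(y)\le16\|U^*(G-i\varrho)U\|^2_{\rm HS}$, evaluated at $y/4$, and \eqref{local} gives $\E\mathcal N(y)\le Cj^2/(Ny)$. For $y\ge4$ we have $\E\mathcal N(y)\le\E\mathcal N(4)\le Cj^2/N$. Also $T_\eta^{-1}\le U^*(W^2+\eta^2)U$ gives $\E\mathcal N(y)\le Cj/y$. We take the geometric mean of these two bounds.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Large-$N$ asymptotics of the Lyapunov spectrum:\\ Proof of Theorem \ref{thm:univ}}

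Let $S_j=2(\mu_1+\dots+\mu_j)$, and for a $j$-frame $U$ let
\[
\Phi_j(U)=\E\log\det(U^*H^{-2}U).
\]
By Lemma \ref{lem:small}, $\log\|H^{\pm1}\|$ are integrable, so that $-S_j=\lim_M\frac1M\E\log\|\wedge^j\Pi^{-1}\|^2$ \cite{FK}. Let $U_0$ be an independent Haar distributed $j$-frame. The volume spanned by the columns of $\Pi^{-1}U_0$, divided by $\|\wedge^j\Pi^{-1}\|$, lies between $|\det(V^*U_0)|$ and $1$, where $V$ contains the top $j$ right singular vectors of $\Pi^{-1}$. The logarithm of this determinant has a finite mean independent of $M$. If $U_t$ is an orthonormal basis of the range of $H_t^{-1}U_{t-1}$, multiplicativity of volumes gives
\begin{equation}\label{reduce}
-S_j=\lim_{M\to\infty}\frac1M\sum_{t=0}^{M-1}\E\,\Phi_j(U_t).
\end{equation}

We first treat fixed $j$. Let $\{x_r\}$ be the sine process of index $\beta$ and intensity $1/\pi$. It is the common bulk limit of the Gaussian and circular ensembles, and is determined by its correlation functions \cite{ForBook}. Let $g_r$ be independent standard Gaussian vectors in $\mathbb R^j$ for $\beta=1$, or in $\mathbb C^j$ for $\beta=2$, and put
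\[
\mathcal T=\sum_r\frac{g_rg_r^*}{x_r^2}.
\]
The law of $\mathcal T$ obtained in the next proof is a form of the result of \cite{BFB}. We derive it by Hua's method \cite{Hua} from the Cauchy ensemble, which was used in scattering theory in \cite{Brouwer}.

\begin{lemma}\label{lem:delay}
We have $\E\log\det\mathcal T=j\log(2\beta)-\sum_{n=j}^{2j-1}\Psi(1+\beta n/2)=-2(\ell_1+\dots+\ell_j)$.
\end{lemma}

\begin{proof}
Let $K$ be a real symmetric or Hermitian $N\times N$ matrix with density proportional to $\det(1+K^2)^{-\beta(N-1)/2-1}$. Its eigenvalues are $\tan(\phi_r/2)$, where the $e^{i\phi_r}$ form a circular ensemble. Its eigenvectors are Haar distributed and independent of the eigenvalues. In particular $K^{-1}$ has the same law as $K$, and a randomly chosen eigenvalue is standard Cauchy. The eigenvalues of $NK$ converge to $\{x_r\}$ and have intensity at most $1/\pi$. Hence the upper left $j\times j$ block of $K^{-2}/N$ converges in law to $\mathcal T$, since the eigenvalues of $NK$ outside $[-R,R]$ contribute $\mathcal O(j/R)$ to its mean trace. The same limit then holds for the block of $K^2/N$.

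Write $K=\left(\begin{smallmatrix}A&B\\B^*&D\end{smallmatrix}\right)$ with $A$ of size $j\times j$, and substitute
\[
B=(1+A^2)^{1/2}Z,\qquad D=Z^*AZ+\Sigma^{1/2}D'\Sigma^{1/2},\qquad\Sigma=1+Z^*Z .
\]
The Schur complement of $A+i$ in $K+i$ is $\Sigma^{1/2}(D'+i)\Sigma^{1/2}$. Therefore
\[
\det(1+K^2)=\det(1+A^2)(\det\Sigma)^2\det(1+D'^2).
\]
The Jacobian is $\det(1+A^2)^{\beta(N-j)/2}(\det\Sigma)^{\beta(N-j-1)/2+1}$. It follows that $A$ and $Z$ are independent, that $A$ is a Cauchy matrix of size $j$, and that $Z$ has density proportional to $\det(1+ZZ^*)^{-\beta(N+j-1)/2-1}$. For $N\ge 2j$ the density of $Y=(ZZ^*)^{-1}$ is then proportional to
\[
(\det Y)^{\beta j/2}\det(1+Y)^{-\beta(N+j-1)/2-1}.
\]
Thus $\beta NY/2$ converges in law to a Wishart matrix $\mathcal Y$ with density proportional to $(\det\mathcal Y)^{\beta j/2}e^{-\Tr\mathcal Y}$. The block of $K^2$ is $A^2+BB^*$, so
\[
\mathcal T\overset d=\frac\beta2(1+A^2)^{1/2}\mathcal Y^{-1}(1+A^2)^{1/2}.
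\]
Finally $\E\log\det(1+A^2)=2j\log2$, and by the Bartlett decomposition $\det\mathcal Y$ is a product of independent Gamma variables with parameters $1+\beta n/2$, $j\le n\le2j-1$. The second equality in the lemma follows from \eqref{ell} by taking differences in $j$.
\end{proof}

\begin{prop}\label{prop:fixed}
For every fixed $j$ we have $\mu_j\to\ell_j$ as $N\to\infty$.
\end{prop}

\begin{proof}
Call a frame \emph{flat} if all its rows have norm at most $N^{-1/4}$. We prove three statements.
\begin{enumerate}
\item[(a)] $\log\det(T_0/N)$ is bounded in $L^2$, uniformly in $N$ and $U$.
\item[(b)] An orthonormal basis of the range of $W^{-1}U$ is flat with probability $1-o(1)$, uniformly in $U$.
\item[(c)] Along any sequence of flat frames, $T_0/N$ converges in law to $\mathcal T$.
\end{enumerate}
By (a) and (c), $\Phi_j$ is bounded and converges to $\E\log\det\mathcal T$ uniformly on flat frames. By (b), each $U_t$ with $t\ge1$ is flat with probability $1-o(1)$, uniformly in $t$. Then \eqref{reduce} and Lemma \ref{lem:delay} give $S_j\to2(\ell_1+\dots+\ell_j)$ for every $j$, as required.

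For (a), Lemma \ref{lem:count} shows that $T_0/N$ has an eigenvalue below $\epsilon$ with probability at most $C_j\sqrt\epsilon$. In the other direction,
\[
T_0/N\le\big(1+N^{-2}\|W^{-1}\|^2\big)\,U^*\im G(1/N)U ,
\]
and the two factors are controlled by Lemmas \ref{lem:small} and \ref{lem:local}.

For (b), the spectral theorem and the Cauchy--Schwarz inequality give, with $G=G(1/N)$,
\[
|(W^{-1}u)_a|\le|(Gu)_a|+\big(1+N^{-1}\|W^{-1}\|\big)\big(\im G_{aa}\cdot u^*\im G\,u\big)^{1/2}.
\]
By the same two lemmas and a union bound, all rows of $W^{-1}U$ have norm at most $N^{1/10}$ with probability $1-o(1)$. Also $T_0\ge N^{9/10}$ with probability $1-o(1)$. On these events the orthonormal basis $W^{-1}UT_0^{-1/2}$ is flat.

For (c), let $x_r^{N}$ be the eigenvalues of $NW$ and $v_r$ the eigenvectors. Fixed energy universality \cite{BEYY} states that, for real symmetric and Hermitian Wigner matrices with moments and independence as in (S), the correlation functions of $\{x_r^N\}$ converge weakly to those of the sine process. Hence the point processes converge in law. Conjugating $W$ by independent signs and an independent uniform permutation $\pi$, we have
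\[
\frac{T_0}N\overset d=\sum_r\frac{y_ry_r^*}{(x^N_r)^2},\qquad y_r=\sqrt N\sum_a\varepsilon_a\,v_r(\pi(a))\,u_a ,
\]
where $u_a^*$ is row $a$ of $U$. The terms with $|x_r^N|>R\ge1$ have mean trace at most $\frac2R\E\Tr U^*\im G(R/N)U\le Cj/R$.

The number of remaining terms is tight. With probability $1-o(1)$ their eigenvectors satisfy $|v_r(a)|^2\le\frac{2R}N\im G_{aa}(R/N)\le N^{-9/10}$ for all $a$. Fix such a $W$. Each summand of $y_r$ then has norm at most $N^{-1/5}$. The covariance with respect to the signs is
\[
\E_\varepsilon[y_ry_{r'}^*]=N\sum_av_r(\pi(a))\overline{v_{r'}(\pi(a))}\,u_au_a^* .
\]
Its mean over $\pi$ is $\delta_{rr'}$ times the identity, and the variance of each entry is at most
\[
\frac{N^2}{N-1}\sum_b|v_r(b)v_{r'}(b)|^2\sum_a|u_a|^4\le2N\cdot N^{-9/10}\cdot jN^{-1/2}\to0 .
\]
For $\beta=2$ we also have $\E_\varepsilon[y_ry_{r'}^T]=0$. By Lindeberg's central limit theorem, conditionally on $W$ these $y_r$ converge to independent standard Gaussian vectors. The sine process almost surely has no point at $0$ or $\pm R$, so the truncated sums converge in law. Letting $R\to\infty$ proves (c).
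\end{proof}

It remains to treat growing $j$. Here a bound valid for all frames suffices.

\begin{prop}\label{prop:all}
For all $1\le j\le N$ and all $j$-frames $U$ we have $|\Phi_j(U)+\log j!|\le Cj^{16/17}$.
\end{prop}

\begin{proof}
\emph{Upper bound.} Let $O$ be a uniform signed permutation matrix. In the Cauchy--Binet expansion of $\det(U^*O^*YOU)$ the signs remove all non-principal minors of $Y$, so its mean is $e_j(Y)/\binom Nj$, cf.\ \cite{MSS}. By Jensen's inequality and $\eta^{2j}e_j(W^{-2})\le\det(1+\eta^2W^{-2})$,
\[
\Phi_j(U)\le\E\log\det(1+\eta^2W^{-2})-j\log(N\eta^2)-\log\binom Nj .
\]
We use \eqref{logdet} with $x=j/N$, that is $\eta^2=x^2/(1-x)$; for $j=N$ we let $x\uparrow1$. Stirling's formula gives $\Phi_j(U)\le j-j\log j+C\sqrt j$, which suffices.

\emph{Lower bound for Gaussian entries.} Let $\Lambda(k,l)=\E\log\det(A^2+BB^*)$, where $A$ is a GOE or GUE matrix of size $k$ and $B$ is an independent standard Gaussian $k\times l$ matrix. We put $\Lambda(0,l)=0$. By invariance and Jacobi's identity for minors, the Gaussian value of $\Phi_j$ is
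\[
\Phi_j^{\rm G}=\Lambda(N-j,j)-\Lambda(N,0).
\]
The factorisations of $|\det A|$ in terms of independent $\chi$ variables \cite{BL,EL} give $e^{\Lambda(k,0)}\asymp k!\,(k+1)^{-1/2}$, where $\asymp$ means equality up to bounded factors.

For $k,l\ge1$ let $b$ be the last column of $B$, and $Y=A^2+BB^*-bb^*$. The matrix $Y$ is invariant under conjugation and independent of $b$. Hence $\det(Y+bb^*)$ has the law of $\det Y+|b|^2\det Y'$, where $Y'$ is a principal sub-matrix of size $k-1$. The matrices $Y$ and $Y'$ are of the same type as before, with parameters $(k,l-1)$ and $(k-1,l)$. Convexity of $(s,t)\mapsto\log(e^s+e^t)$ gives
\[
e^{\Lambda(k,l)}\ge e^{\Lambda(k,l-1)}+d_k\,e^{\Lambda(k-1,l)},\qquad d_k=e^{\E\log|b|^2}=\tfrac2\beta e^{\Psi(\beta k/2)} .
\]
Here $d_1\cdots d_k\asymp k!\,(k+1)^{-1/\beta}$. The numbers $a(k,l)=e^{\Lambda(k,l)}/(d_1\cdots d_k)$ thus satisfy
\[
a(k,l)\ge a(k,l-1)+a(k-1,l),\qquad a(0,l)=1,\qquad a(k,0)\asymp(k+1)^\alpha,
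\]
with $\alpha=\frac1\beta-\frac12$. By Pascal's rule and induction, $a(k,l)\ge c\binom{k+l+\alpha}k$. It follows that $e^{\Lambda(N-j,j)}\ge cN!\,N^{-1/2}/\Gamma(j+\alpha+1)$, and so
\begin{equation}\label{gausslower}
\Phi_j^{\rm G}\ge-\log j!-C\log(j+1).
\end{equation}

\emph{Regularisation.} Let $\delta=1/17$, $\eta=j^{1-\delta}/N$, $\theta=j^{1+2\delta}/N$ and $F=\log\det(\theta^{-1}+T_\eta)$. By Lemma \ref{lem:count},
\[
0\le\E[F-\log\det T_\eta]=\int_0^\infty\frac{\E\mathcal N(y)}{y+\theta}\,dy\le Cj\sqrt{\frac j{N\theta}}=Cj^{1-\delta}.
\]
Cauchy--Binet in the eigenbasis of $W$ gives $\det T_\eta\le\det T_0\le\det T_\eta\det(1+\eta^2W^{-2})$. Together with \eqref{logdet} this shows
\begin{equation}\label{regul}
|\E F-\E\log\det T_0|\le Cj^{1-\delta},
\end{equation}
both for $W$ and for its Gaussian counterpart. In view of \eqref{gausslower} and \eqref{regul}, it remains to show that $\E F$ differs from its Gaussian value by $\mathcal O(j^{16\delta})$.

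\emph{Comparison.} We replace the entries one at a time, as in \cite{TV}. We have $F=\log\det L_\theta-\log\det L_0-j\log\theta$, where
\[
L_\theta=\begin{pmatrix}\eta+\frac\theta\eta UU^*&iW\\iW&\eta\end{pmatrix},\qquad
L_0^{-1}=\begin{pmatrix}\im G&-i\re G\\-i\re G&\im G\end{pmatrix}.
\]
With $\mathcal U=\binom U0$, Woodbury's identity reads
\[
L_\theta^{-1}=L_0^{-1}-L_0^{-1}\mathcal U\big(\tfrac\eta\theta+U^*\im G\,U\big)^{-1}\mathcal U^*L_0^{-1}.
\]
The middle factor has norm at most $\theta/\eta=j^{3\delta}$. By \eqref{local}, the squared norm of a row of $L_0^{-1}\mathcal U$, or of a column of $\mathcal U^*L_0^{-1}$, is $\mathcal O(1+j/(N\eta))=\mathcal O(j^\delta)$ in every $L^p$. Hence each entry of $L_\theta^{-1}$ is $\mathcal O(j^{4\delta})$ in every $L^p$. This holds for all the modified matrices of Lemma \ref{lem:local}.

Consider such a matrix with a vanishing off-diagonal entry, and insert an independent entry $w$ and its conjugate there. Then $\log\det L_\theta$ changes by $\log\det(1+\Delta R)$. Here $R$ is a $4\times4$ sub-matrix of the old $L_\theta^{-1}$, and $\Delta$ is real-linear in $w$ with norm $|w|$. If $|w|\|R\|\le1/2$, the change equals its cubic Taylor polynomial up to $\mathcal O(|w|^4\|R\|^4)$. The complementary event has probability $\mathcal O(N^{-p})$ for every $p$, because $j^{4\delta}\le N^{1/4}$. On that event the Taylor polynomial is itself $\mathcal O(|w|^4\|R\|^4)$, and the change is at most $4N|w|$, since $\re L_\theta\ge\eta$ implies $\|L_\theta^{-1}\|\le N$ for every Hermitian $W$.

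By (S), the entries have Gaussian moments up to order three. Each off-diagonal replacement therefore changes $\E\log\det L_\theta$ by $\mathcal O(j^{16\delta}N^{-2})$. For a diagonal entry we expand to first order only and get $\mathcal O(j^{8\delta}N^{-1})$. The total is $\mathcal O(j^{16\delta})$, and the same argument applies to $L_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
By \eqref{reduce} and Proposition \ref{prop:all}, $|S_j-\log j!|\le Cj^{16/17}$. Let $l=\lceil j^{33/34}/2\rceil$. Since the exponents are ordered,
\[
2\mu_j\ge\frac{S_j-S_{j-l}}l\ge\log j-Cj^{-1/34}.
\]
If $j+l\le N$, the bound $2\mu_j\le(S_{j+l}-S_j)/l$ gives the matching upper estimate. Otherwise $N<j+l$, and Jensen's inequality with $\E\Tr\Pi^*\Pi=Nc_1^M$ gives
\[
2\mu_j\le2\mu_N\le\log c_1=\log(N-1+\sigma^2)\le\log j+Cj^{-1/34}.
\]
This proves \eqref{rate}. As $2\ell_j=\log j+\mathcal O(1/j)$, we have $|\mu_j-\ell_j|\le CJ^{-1/34}$ for all $J\le j\le N$. Proposition \ref{prop:fixed} covers the indices $j<J$. Letting $N\to\infty$ and then $J\to\infty$ yields \eqref{univ}.
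\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
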